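\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\setlist[itemize]{leftmargin=1.5em}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eopt}{\varepsilon_{\mathsf{opt}}}
\newcommand{\norm}[1]{\Vert #1\Vert_{\infty}}

\begin{document}

\title{Sample Efficiency by Convexity: Short Proofs for\\
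Linearly-Parameterized MDPs with a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a $\gamma$-discounted Markov decision process whose transition
laws are known mixtures of the unknown laws at $K$ anchor state-action
pairs. A theorem of Wang, Yan and Fan, also due to Cui and Yang, says
that planning in the empirical model yields an $\eps$-optimal policy from
about $\frac{K}{(1-\gamma)^{3}\eps^{2}}$ samples, which is the minimax
rate. We give a self-contained proof in under two pages, using only
Markov's inequality, Jensen's inequality and the contraction principle.
It exponentiates the Bellman equation, and needs no variance bound,
Bernstein inequality, absorbing state or covering argument. It also
covers every $\eps\in(0,\frac{1}{1-\gamma}]$ and removes the horizon from
the logarithmic factor. The same convexity step gives a short proof of
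the companion bound $\frac{K}{(1-\gamma)^{4}\eps^{2}}$ for vanilla
Q-learning.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) seeks a good policy for a Markov decision
process (MDP) whose transitions can be sampled but are otherwise unknown.
Two algorithms serve as benchmarks for the theory.
\begin{itemize}
\item The model-based, or plug-in, method estimates the transition kernel
and solves the estimated MDP.
\item Q-learning stores no model, and repeatedly averages its estimate of
the optimal Q-function with a sampled Bellman update.
\end{itemize}
Wang, Yan and Fan \cite{WYF21} analyzed both under a linear transition
model with $K$ anchor state-action pairs. Their main theorem
\cite[Theorem 1]{WYF21}, a version of which had been obtained by Cui and
Yang \cite{CY20}, states that the model-based method needs only
$\widetilde{O}(K(1-\gamma)^{-3}\eps^{-2})$ samples, where
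$\widetilde{O}$ suppresses logarithms. This matches the lower bound of
\cite{YW19} and contains the tabular theorem of \cite{AKY20}.

Any proof faces two obstacles. The empirical optimal value function
depends on the samples over which it is averaged, and a worst-case bound
on the noise at each step gives $(1-\gamma)^{-4}$ instead of
$(1-\gamma)^{-3}$. The usual remedies are a grid of auxiliary MDPs for the
first, and Bernstein's inequality with a total variance bound for the
second. The simplest proof we know of is the recent tabular analysis of
Zurek and Chen \cite{ZC26}. It eliminates the grid, but retains absorbing
MDPs, Bernstein-type inequalities and their variance terms. This leaves
the following question.
\begin{itemize}
\item[] \emph{Can the minimax rate be proved without estimating any
variance?}
\end{itemize}

\paragraph{Our contributions.}
We show that it can, and obtain slightly stronger statements along the way.
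\begin{itemize}
\item We prove that the model-based method finds an $\eps$-optimal policy
from
\[
K\left\lceil\frac{48\log(2K/\delta)}{(1-\gamma)^{3}\eps^{2}}\right\rceil
\]
samples with probability exceeding $1-\delta$, for every
$\eps\in(0,(1-\gamma)^{-1}]$. This implies \cite[Theorem 1]{WYF21} in
full. The entire proof is in Appendices \ref{sec:notation} and
\ref{sec:proof-model}.
\item With the same convexity lemma, we prove that Q-learning estimates
the optimal Q-function to entrywise accuracy $\eps$ from
\[
\widetilde{O}\left(\frac{K}{(1-\gamma)^{4}\eps^{2}}\right)
\]
samples, over the same range of $\eps$. This recovers the sample
complexity in \cite[Theorem 2]{WYF21} with two fewer logarithms.
\end{itemize}

\section{Problem formulation}

\paragraph{Discounted infinite-horizon MDPs.}
Let $M=(\cS,\cA,P,r,\gamma)$ have finite state and action spaces, a known
reward $r:\cS\times\cA\to[0,1]$ and a discount factor $\gamma\in(0,1)$.
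We write
\[
H\coloneqq\frac{1}{1-\gamma},\qquad
(PV)(s,a)\coloneqq\sum_{s'\in\cS}P(s'|s,a)V(s')\quad\text{for }V\in\R^{\cS}.
\]

\paragraph{Value function and Q-function.}
A policy $\pi:\cS\to\cA$ has value function $V^{\pi}$ and Q-function
$Q^{\pi}$. An optimal policy $\pi^{\star}$ maximizes all their entries at
once, giving $V^{\star}$ and $Q^{\star}$. These functions take values in
$[0,H]$ and satisfy the Bellman equations \cite{Put94}
\begin{align*}
Q^{\pi}&=r+\gamma PV^{\pi}, & V^{\pi}(s)&=Q^{\pi}(s,\pi(s)),\\
Q^{\star}&=r+\gamma PV^{\star}, & V^{\star}(s)&=\max_{a}Q^{\star}(s,a).
\end{align*}
A policy $\pi$ is $\eps$-optimal if $V^{\star}(s)-V^{\pi}(s)\le\eps$ for
all $s$.

\paragraph{Linear transition model.}
The structural hypotheses are those of \cite{YW19,WYF21}.

\begin{definition}[Linear transition model]\label{def:linear}
The kernel $P$ is linear in a known feature map
$\phi:\cS\times\cA\to\R^{K}$ if $P(s'|s,a)=\phi(s,a)^{\top}\psi(s')$ for
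some unknown $\psi:\cS\to\R^{K}$.
\end{definition}

\begin{assumption}[Anchor state-action pairs]\label{ass:anchor}
There are $K$ known pairs $(s_{i},a_{i})$, with linearly independent
features, such that every $\phi(s,a)$ is a convex combination
$\sum_{i=1}^{K}\lambda_{i}(s,a)\phi(s_{i},a_{i})$.
\end{assumption}

With $P_{i}\coloneqq P(\cdot|s_{i},a_{i})$, these give
\begin{equation}
P(\cdot|s,a)=\sum_{i=1}^{K}\lambda_{i}(s,a)P_{i},\qquad
\lambda_{i}(s,a)\ge0,\qquad\sum_{i=1}^{K}\lambda_{i}(s,a)=1.
\label{eq:mixture}
\end{equation}
We assume \eqref{eq:mixture} throughout and use nothing else about the
features. A tabular MDP is the case in which every pair is an anchor.

\section{Model-based RL with a generative model}

\subsection{Main results}

\paragraph{The empirical MDP and the algorithm.}
Draw $N$ samples from each $P_{i}$, all independently, and let $\Ph_{i}$
be the empirical distribution of those from $P_i$. Put
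\[
\Ph(\cdot|s,a)\coloneqq\sum_{i=1}^{K}\lambda_{i}(s,a)\Ph_{i},\qquad
\widehat{M}\coloneqq(\cS,\cA,\Ph,r,\gamma).
\]
The algorithm returns any $\eopt$-optimal policy $\pih$ of $\widehat{M}$.
Value functions and Q-functions of $\widehat{M}$ carry a hat.

\begin{theorem}\label{thm:model}
Let $\delta\in(0,1)$ and $\eps\in(0,(1-\gamma)^{-1}]$, and suppose that
\begin{equation}
N\ge\frac{48\log(2K/\delta)}{(1-\gamma)^{3}\eps^{2}}.\label{eq:N}
\end{equation}
With probability exceeding $1-\delta$, every $\eopt$-optimal policy
$\pih$ of $\widehat{M}$ satisfies
\begin{equation}
Q^{\star}(s,a)-Q^{\pih}(s,a)\le\eps+\frac{3\eopt}{1-\gamma}
\qquad\text{for all }(s,a)\in\cS\times\cA.\label{eq:model-error}
\end{equation}
\end{theorem}

We record three consequences.
\begin{itemize}
\item \textit{The original theorem.} In \cite[Theorem 1]{WYF21} the
hypotheses are $\eps\le\sqrt{H}$ and
$N\ge CH^{3}\eps^{-2}\log(KH/\delta)$, and the error bound is
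$\eps+4H\eopt$. For $K\ge2$ we have
$\log(2K/\delta)\le2\log(KH/\delta)$, so that theorem follows with
$C=96$. For $K=1$ it holds whatever the samples are
(Appendix \ref{sec:extras}).
\item \textit{The range of accuracy.} Extending the range of $\eps$ to
$(0,H]$ was proposed as a problem in \cite[Section 7]{WYF21}. For tabular
MDPs, this range together with a logarithm free of $H$ is already in
\cite[Theorem 1]{ZC26}.
\item \textit{Model misspecification.} Suppose that each row of $P$ is
only within $\ell_{1}$ distance $\xi$ of the corresponding row of a kernel
obeying Definition \ref{def:linear} and Assumption \ref{ass:anchor}. Then
\eqref{eq:model-error} holds with the extra term $2\gamma\xi H^{2}$
(Appendix \ref{sec:extras}). This implies \cite[Theorem 3]{WYF21}, where
the extra term is $22\xi H^{2}$.
\end{itemize}

\section{Model-free RL: vanilla Q-learning}

\subsection{Q-learning algorithm}

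Fix learning rates $\eta_{t}\in(0,1]$ and an initial $Q_{0}$ with entries
in $[0,H]$. Write $V_{t}(s)\coloneqq\max_{a}Q_{t}(s,a)$, and let
$\pi_{t}(s)$ attain this maximum. Iteration $t$ draws a fresh sample
$s_{t,i}\sim P_{i}$ at each anchor and sets
\begin{equation}
Q_{t}(s,a)=(1-\eta_{t})Q_{t-1}(s,a)
+\eta_{t}\Big(r(s,a)+\gamma\sum_{i=1}^{K}\lambda_{i}(s,a)V_{t-1}(s_{t,i})\Big).
\label{eq:update}
\end{equation}
Since $1+\gamma H=H$, all iterates have entries in $[0,H]$.

\subsection{Main results}

\begin{theorem}\label{thm:q}
Let $\delta\in(0,1)$, $\eps\in(0,(1-\gamma)^{-1}]$,
$0<c_{2}\le c_{1}\le1$ and $T\ge2$. Suppose that
\begin{equation}
\frac{1}{1+\frac{c_{1}(1-\gamma)T}{\log^{2}T}}\le\eta_{t}\le
\frac{1}{1+\frac{c_{2}(1-\gamma)t}{\log^{2}T}}\qquad(1\le t\le T)
\label{eq:rates}
\end{equation}
and
\begin{equation}
T\ge\frac{96}{c_{2}}\cdot\frac{\log(2KT/\delta)\log^{2}T}{(1-\gamma)^{4}\eps^{2}}.
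\label{eq:T}
\end{equation}
Put $\gamma_{T}\coloneqq\max\{\gamma,1/T\}$. With probability exceeding
$1-\delta$,
\begin{equation}
\norm{Q_{T}-Q^{\star}}\le\gamma_{T}\,\eps\le\eps\qquad\text{and}\qquad
\norm{V^{\pi_{T}}-V^{\star}}\le\frac{2\gamma_{T}\,\eps}{1-\gamma}.
\label{eq:q-error}
\end{equation}
\end{theorem}

\paragraph{Comparison with \cite{WYF21}.}
\begin{itemize}
\item \textit{Sample size.} Theorem 2 of \cite{WYF21} uses the same
learning rates, and assumes $\eps\le1$ and
$T\ge C_{3}H^{4}\eps^{-2}\log(KT/\delta)\log^{4}T$. With
$C_{3}=576/c_{2}$ this implies \eqref{eq:T}.
\item \textit{The greedy policy.} The policy bound there is printed with
$\gamma$ in place of $\gamma_{T}$. The two agree unless $\gamma<1/T$. Some
correction is necessary in that regime: Appendix \ref{sec:extras} gives a
counterexample to the printed bound for very small $\gamma$.
\item \textit{Model misspecification.} At misspecification level $\xi$,
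the two error bounds become $\gamma_{T}\eps+\gamma\xi H^{2}$ and $2H$
times this quantity. The corresponding extra term in
\cite[Theorem 4]{WYF21} is $6\gamma\xi H^{2}$.
\end{itemize}

\section{A glimpse of the technical approach}

The starting point is Chernoff's bound in its unprocessed form. For a
fixed $V$ and any $\theta\neq0$, Markov's inequality gives
\begin{equation}
\theta\Ph_{i}V\le\log P_{i}e^{\theta V}+\beta
\qquad\text{with probability exceeding }1-e^{-N\beta}.
\label{eq:chernoff}
\end{equation}
Leaving the right-hand side as it stands resolves both obstacles.
\begin{itemize}
\item \textit{The horizon.} A Bellman update is a convex combination,
$r+\gamma x=(1-\gamma)Hr+\gamma x$. Given \eqref{eq:chernoff} at
$V=\Vh^\star$, Jensen's inequality therefore shows that
$e^{\theta\Qh^{\star}}$ satisfies a \emph{linear} Bellman inequality under
the \emph{true} kernel, with error $O(\theta^{2}H+\beta)$. Summing over
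the horizon and dividing by $|\theta|$ leaves
$O(|\theta|H^{2}+\beta H/|\theta|)$, which is $O(\sqrt{H^{3}\beta})$ at the
best $\theta$. This replaces Bernstein's inequality, the total variance
lemma of \cite{AMK13}, and the comparison of variances of different value
functions. For Q-learning it reduces the analysis to one linear scalar
recursion, in place of Freedman's inequality and the repeated error
refinement in \cite{LCC21,WYF21}.
\item \textit{The dependence.} After division by $\theta$, both sides of
\eqref{eq:chernoff} are $1$-Lipschitz in $V$. We may thus substitute the
right side for the left in the empirical Bellman equation and still have a
contraction. Its fixed point $W$ does not depend on the samples of anchor
$i$, and \eqref{eq:chernoff} holds at $\Vh^{\star}$ \emph{if and only if}
it holds at $W$. There is no auxiliary parameter to discretize or bracket,
and no approximation error to carry along.
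\end{itemize}

\section{Additional related literature}

The rate $(1-\gamma)^{-3}$ and the total variance method originate in
\cite{AMK13}. Agarwal, Kakade and Yang \cite{AKY20} introduced absorbing
MDPs to obtain that rate for the empirical optimal policy. In the tabular
case the full range of $\eps$ was reached in \cite{LWCC20} for modified
planners and in \cite{ZC24} for the unmodified one; see \cite{CCF26} for
an account. For tabular Q-learning, \cite{LCC21} improved the rate
$(1-\gamma)^{-5}$ of \cite{Wai19} to $(1-\gamma)^{-4}$ and showed that
this is sharp.

Our decoupling step, Lemma \ref{lem:swap}, is a leave-one-out argument
and has two close predecessors. The first is \cite{CY20}, which replaces
the empirical law of one anchor by its true law and then tunes a scalar
reward shift over a grid. We follow it in modifying an anchor rather than
a state. This choice matters, because the samples of anchor $i$ enter
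every row with $\lambda_{i}(s,a)>0$; making one state absorbing, as in
\cite[Appendix B.2]{WYF21}, does not in general remove them. The second is
the Bellman residual bracketing of \cite{ZC26}, which uses monotonicity of
a scalar residual of the absorbing MDPs to replace the grid by two
endpoints. The observation that no grid is needed is theirs, and our sign
comparison rests on the same one-dimensional structure. Their analysis
leads to two Bernstein-type inequalities, one for $V^{\star}$ with the
empirical variance and one for $\Vh^{\star}$ with the true variance, which
must then be propagated over the horizon. Ours needs only
\eqref{eq:chernoff} at $\Vh^{\star}$. Bounding the root of a monotone
estimating equation by its sign at a nonrandom point is classical
\cite{Hub64,Cat12}.

The functional $\theta^{-1}\log Pe^{\theta V}$ is the certainty equivalent
of risk-sensitive control \cite{HM72}, and exponentiated Bellman equations
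are used for risk-sensitive RL in \cite{FYCW21}. Exponential utility also
drives exploration in \cite{OD21}. In risk-neutral analyses, potentials
built from the square of the value function have been used to absorb
accumulated variance \cite{LO25,CLZ26}, and our transform plays a similar
role. The advantage of the exponential here is that it is exactly the
quantity produced by Markov's inequality. It appears only in the proofs;
the algorithms and the objective are unchanged.

\section{Discussion}

Both sample complexity bounds of \cite{WYF21} follow from the convexity of
the exponential function once Chernoff's bound is left unexpanded. We
mention two directions that we have not pursued.
\begin{itemize}
\item \emph{Instance-dependent bounds.} We use only that values lie in
$[0,H]$. It would be interesting to derive the span-based bounds of
\cite{ZC26} by the same route.
\item \emph{Signed coefficients.} Both Jensen's inequality and the
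contraction property use $\lambda_{i}(s,a)\ge0$. The weaker feature
conditions in \cite{YW19,CY20} would require another idea.
\end{itemize}

\appendix

\section{Notations}\label{sec:notation}

Functions and inequalities act on vectors entrywise, and a scalar added to
a vector is added to each entry. Given $\eps\in(0,H]$, each argument below
is run for both values of
\begin{equation}
\theta=\pm\frac{\eps}{4H^{2}},\qquad\text{with}\qquad
\beta\coloneqq\frac{\theta^{2}H}{3}=\frac{\eps^{2}}{48H^{3}}.
\label{eq:params}
\end{equation}
Note that $|\theta|H\le1$ and $2\theta^{2}H^{2}=|\theta|\eps/2$. For
$V\in\R^{\cS}$ and $x,y\in\R$, define
\[
\rho_{i}(V)\coloneqq\frac{1}{\theta}\log P_{i}e^{\theta V},\qquad
\cB V\coloneqq r+\gamma\sum_{i=1}^{K}\lambda_{i}\,\rho_{i}(V),\qquad
g(x,y)\coloneqq e^{\theta x}-1-\theta y,
\]
where $r$, $\lambda_{i}$ and $\cB V$ are functions of $(s,a)$. We measure
errors by $g$, which is convex in $x$ and satisfies
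$g(x,y)\ge\theta(x-y)$. Moreover, for $x\in[0,H]$, $x'\in\R$ and $b\ge0$,
\begin{equation}
\theta x\le\theta x'+b\quad\Longrightarrow\quad g(x,y)\le g(x',y)+3b,
\label{eq:slack}
\end{equation}
because $e^{\theta x}-e^{\theta x'}\le e^{\theta x}(1-e^{-b})\le eb$.
We use Markov's inequality in the strict form $\mathbb{P}(Z>c)<\E[Z]/c$,
valid for $Z>0$ and $c>0$.

\section{Analysis of model-based RL (Proof of Theorem \ref{thm:model})}
\label{sec:proof-model}

\subsection{Proof of Theorem \ref{thm:model}}

We need two lemmas, proved in the next two subsections. The first says
that Chernoff's bound holds at $\Vh^{\star}$ as though this vector were
deterministic.

\begin{lemma}\label{lem:swap}
For each anchor $i$,
$\;\mathbb{P}\big(\theta\Ph_{i}\Vh^{\star}>\theta\rho_{i}(\Vh^{\star})+\beta\big)<e^{-N\beta}$.
\end{lemma}

The second compares $\cB$ with the true Bellman update.

\begin{lemma}\label{lem:convex}
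For all $V,U\in\R^{\cS}$,
$\;g(\cB V,\,r+\gamma PU)\le\theta^{2}H+\gamma P\,g(V,U)$.
\end{lemma}

Condition \eqref{eq:N} says that $2Ke^{-N\beta}\le\delta$. So with
probability exceeding $1-\delta$, the event in Lemma~\ref{lem:swap} occurs
for no anchor and neither sign of $\theta$. Assume this from now on. Since
$\Qh^{\star}=r+\gamma\sum_{i}\lambda_{i}\Ph_{i}\Vh^{\star}$, we get
$\theta\Qh^{\star}\le\theta\cB\Vh^{\star}+\beta$. By \eqref{eq:slack},
Lemma \ref{lem:convex} and $3\beta=\theta^{2}H$, every policy $\pi$
therefore satisfies
\begin{equation}
g(\Qh^{\star},Q^{\pi})\le2\theta^{2}H+\gamma P\,g(\Vh^{\star},V^{\pi}).
\label{eq:one-step}
\end{equation}

Suppose that $\pi$ and $\kappa\ge0$ obey
\begin{equation}
\theta\Vh^{\star}(s)\le\theta\Qh^{\star}(s,\pi(s))+|\theta|\kappa
\qquad\text{for all }s,\label{eq:near-greedy}
\end{equation}
and let $D$ be the largest entry of $g(\Qh^{\star},Q^{\pi})$. Then
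\eqref{eq:slack} gives $g(\Vh^{\star},V^{\pi})\le D+3|\theta|\kappa$, so
\eqref{eq:one-step} yields
$D\le2\theta^{2}H+\gamma D+3|\theta|\kappa$. Hence
\begin{equation}
\theta(\Qh^{\star}-Q^{\pi})\le D\le2\theta^{2}H^{2}+3|\theta|H\kappa
=|\theta|\Big(\frac{\eps}{2}+3H\kappa\Big).\label{eq:both-signs}
\end{equation}
We apply this once for each sign.
\begin{itemize}
\item For $\theta<0$, condition \eqref{eq:near-greedy} holds with
$\pi=\pi^{\star}$ and $\kappa=0$, since
$\Vh^{\star}(s)=\max_{a}\Qh^{\star}(s,a)$. Thus
$Q^{\star}-\Qh^{\star}\le\eps/2$.
\item For $\theta>0$, it holds with $\pi=\pih$ and $\kappa=\eopt$, since
$\Qh^{\star}(s,\pih(s))\ge\Vh^{\pih}(s)\ge\Vh^{\star}(s)-\eopt$. Thus
$\Qh^{\star}-Q^{\pih}\le\eps/2+3H\eopt$.
\end{itemize}
The sum of these two inequalities is \eqref{eq:model-error}.\qed

\subsection{Proof of Lemma \ref{lem:swap}}

Let $F(V)\coloneqq\Ph_{i}V$ and $G(V)\coloneqq\rho_{i}(V)+\beta/\theta$,
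so that the event in question is $\{\theta(F-G)(\Vh^{\star})>0\}$. Both
maps preserve order and commute with adding a constant, so both are
$1$-Lipschitz for $\norm{\cdot}$. The right-hand side of
\begin{equation}
W(s)=\max_{a}\Big\{r(s,a)+\gamma\lambda_{i}(s,a)\,G(W)
+\gamma\sum_{k\ne i}\lambda_{k}(s,a)\,\Ph_{k}W\Big\}\label{eq:W}
\end{equation}
is therefore a $\gamma$-contraction in $W$, and \eqref{eq:W} has a unique
solution $W\in\R^{\cS}$. The vector $\Vh^{\star}$ solves the same equation
with $F$ in place of $G$.

Put $d\coloneqq F(\Vh^{\star})-G(W)$. Subtracting the two equations gives
\[
\norm{\Vh^{\star}-W}\le\gamma\max\big\{|d|,\norm{\Vh^{\star}-W}\big\},
\qquad\text{and so}\qquad\norm{\Vh^{\star}-W}\le\gamma|d|.
\]
Consequently the two numbers
\[
(F-G)(\Vh^{\star})=d+G(W)-G(\Vh^{\star}),\qquad
(F-G)(W)=d+F(W)-F(\Vh^{\star})
\]
are within $\gamma|d|$ of $d$. Both thus have the sign of $d$, and both
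vanish if $d=0$. It follows that our event equals
$\{\theta(F-G)(W)>0\}$.

Equation \eqref{eq:W} does not involve the $N$ samples of anchor $i$, so
they are independent of $W$. Hence
\[
\E\big[e^{N\theta F(W)}\,\big|\,W\big]=\big(P_{i}e^{\theta W}\big)^{N}
=e^{N\theta G(W)-N\beta}.
\]
Thus $e^{N\theta(F-G)(W)}$ has mean $e^{-N\beta}$, and by Markov's
inequality it exceeds $1$ with probability less than $e^{-N\beta}$.\qed

\subsection{Proof of Lemma \ref{lem:convex}}

Each entry of
$\cB V=(1-\gamma)Hr+\sum_{i}\gamma\lambda_{i}\rho_{i}(V)$ is a convex
combination of $Hr,\rho_1(V),\dots,\rho_K(V)$. Jensen's inequality,
identity \eqref{eq:mixture} and the bound $e^{u}\le1+u+u^{2}$ for
$|u|\le1$ give
\[
e^{\theta\cB V}\le(1-\gamma)e^{\theta Hr}
+\gamma\sum_{i=1}^{K}\lambda_{i}P_{i}e^{\theta V}
\le(1-\gamma)+\theta r+\theta^{2}H+\gamma Pe^{\theta V}.
\]
Subtract $1+\theta(r+\gamma PU)$ from both sides.\qed

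\section{Analysis of Q-learning (Proof of Theorem \ref{thm:q})}
\label{sec:proof-q}

We prove a bound for general learning rates and then specialize it.

\begin{theorem}\label{thm:q-general}
Let $\delta\in(0,1)$, $\eps\in(0,H]$ and $0\le m<T$. Suppose that
\[
\eta_{t}\le\bar{\eta}\coloneqq\frac{\eps^{2}}{48H^{3}\log(2KT/\delta)}
\qquad\text{for }m<t\le T.
\]
With probability exceeding $1-\delta$,
\[
\norm{Q_{T}-Q^{\star}}\le\frac{2\gamma\eps}{3}
+H\exp\Big(-\frac{1}{H}\sum_{t=m+1}^{T}\eta_{t}\Big).
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:q-general}}

For $m<t\le T$, define weights, with their dependence on $t$ suppressed, by
\[
w_{m}\coloneqq\prod_{k=m+1}^{t}(1-\eta_{k}),\qquad
w_{j}\coloneqq\eta_{j}\prod_{k=j+1}^{t}(1-\eta_{k})\quad(m<j\le t).
\]
They are nonnegative and add up to $1$. Sums and products over $j$ will
run over $m<j\le t$. Any recursion
$x_{t}=(1-\eta_{t})x_{t-1}+\eta_{t}y_{t}$ unrolls to
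$x_{t}=w_{m}x_{m}+\sum_{j}w_{j}y_{j}$. In particular, taking
$y_t=\gamma x_{t-1}$ and $x_m=1$,
\begin{equation}
p_{t}\coloneqq\prod_{k=m+1}^{t}\Big(1-\frac{\eta_{k}}{H}\Big)
\qquad\text{satisfies}\qquad
p_{t}=w_{m}+\gamma\sum_{j}w_{j}p_{j-1}.\label{eq:p}
\end{equation}

\paragraph{Bounding the noise.}
Fix $t$, an anchor $i$ and the sign of $\theta$. Given the first $j-1$
iterations, the variable
\[
Z_{j}\coloneqq\exp\big(\theta V_{j-1}(s_{j,i})-\theta\rho_{i}(V_{j-1})\big)
\]
has mean $1$. Since $w_{j}/\bar{\eta}\in[0,1]$, Jensen's inequality shows
that $Z_{j}^{w_{j}/\bar{\eta}}$ has conditional mean at most $1$, whence
$\E\prod_{j}Z_{j}^{w_{j}/\bar{\eta}}\le1$. By Markov's inequality,
\[
\mathbb{P}\Big(\sum_{j}w_{j}\log Z_{j}>\beta\Big)<e^{-\beta/\bar{\eta}}
=\frac{\delta}{2KT}.
\]
Take a union bound and unroll \eqref{eq:update}. With probability
exceeding $1-\delta$, for all $m<t\le T$ and both signs,
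\begin{equation}
\theta Q_{t}\le\theta\Big(w_{m}Q_{m}+\sum_{j}w_{j}\cB V_{j-1}\Big)+\gamma\beta.
\label{eq:q-good}
\end{equation}
The rest of the proof takes place on this event.

\paragraph{A scalar recursion.}
Let $D_{t}$ be the largest entry of $g(Q_{t},Q^{\star})$. We have
\[
g(V_{t}(s),V^{\star}(s))\le g(Q_{t}(s,a),Q^{\star}(s,a))\le D_{t},
\]
with $a=\pi_{t}(s)$ if $\theta>0$ and $a=\pi^{\star}(s)$ if $\theta<0$.
Apply \eqref{eq:slack} to \eqref{eq:q-good}, then the convexity of $g$,
then Lemma \ref{lem:convex} with $U=V^{\star}$. As $3\beta=\theta^{2}H$,
this gives
\begin{equation}
D_{t}\le w_{m}\big(D_{m}+\theta^{2}H\big)
+\sum_{j}w_{j}\big(2\theta^{2}H+\gamma D_{j-1}\big).\label{eq:recursion}
\end{equation}
We claim that
\begin{equation}
D_{t}\le2\theta^{2}H^{2}+|\theta|Hp_{t}\qquad(m\le t\le T).\label{eq:Dt}
\end{equation}
The bound $e^{u}\le1+u+u^{2}$ gives $D_{m}\le\theta^{2}H^{2}+|\theta|H$.
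This proves the case $t=m$ and bounds the first bracket in
\eqref{eq:recursion} by $2\theta^{2}H^{2}+|\theta|H$. By induction and
$1+\gamma H=H$, the $j$-th bracket is at most
$2\theta^{2}H^{2}+\gamma|\theta|Hp_{j-1}$. Now \eqref{eq:Dt} follows from
\eqref{eq:p}.

\paragraph{Conclusion.}
Since $\theta(Q_{T}-Q^{\star})\le D_{T}$ for both signs, we already have
$\norm{Q_{T}-Q^{\star}}\le\eps/2+Hp_{T}$. One more step supplies the
factor $\gamma$. From $\log x\le x-1$ we get
\[
\theta(\cB V_{j-1}-Q^{\star})\le\gamma P\,g(V_{j-1},V^{\star})\le\gamma D_{j-1}.
\]
Insert this into \eqref{eq:q-good} at $t=T$, and use \eqref{eq:Dt} and
\eqref{eq:p}:
\[
\theta(Q_{T}-Q^{\star})\le w_{m}|\theta|H+\gamma\sum_{j}w_{j}D_{j-1}+\gamma\beta
\le\gamma\big(2\theta^{2}H^{2}+\beta\big)+|\theta|Hp_{T}.
\]
Finally, $2\theta^{2}H^{2}+\beta\le\frac{7}{12}|\theta|\eps$ by
\eqref{eq:params}, and $p_{T}\le\exp(-\sum_{t=m+1}^T\eta_{t}/H)$.\qed

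\subsection{Proof of Theorem \ref{thm:q}}

Take $m=\lfloor T/2\rfloor$. For $t>m$, conditions \eqref{eq:rates} and
\eqref{eq:T} give $\eta_{t}\le2H\log^{2}T/(c_{2}T)\le\bar{\eta}$, so
Theorem \ref{thm:q-general} applies. As $\eps\le H$, condition
\eqref{eq:T} also gives $T/\log^{2}T\ge96\max\{H,H/\eps\}$. This forces
$\log T\ge8$, because $x/\log^{2}x<47$ on $[2,e^{8}]$. Therefore
\[
\frac{1}{H}\sum_{t=m+1}^{T}\eta_{t}\ge\frac{T/2}{H+T/\log^{2}T}
\ge\frac{\log^{2}T}{4}\ge2\log T,
\]
and so
\[
\norm{Q_{T}-Q^{\star}}\le\frac{2\gamma\eps}{3}+\frac{H}{T^{2}}
\le\frac{2\gamma\eps}{3}+\frac{\eps}{3T}\le\gamma_{T}\,\eps.
\]

The policy bound follows by a standard argument \cite{SY94}. For any
policy $\pi$, the difference $V^{\star}(s)-V^{\pi}(s)$ equals
$V^{\star}(s)-Q^{\star}(s,\pi(s))+\gamma\big(P(V^{\star}-V^{\pi})\big)(s,\pi(s))$.
Hence
\begin{equation}
\norm{V^{\star}-V^{\pi}}\le H\max_{s}\big\{V^{\star}(s)-Q^{\star}(s,\pi(s))\big\}.
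\label{eq:gap}
\end{equation}
For the greedy policy $\pi_{T}$, the maximum is at most
$2\norm{Q_{T}-Q^{\star}}$.\qed

\section{Model misspecification and boundary cases}\label{sec:extras}

\paragraph{Misspecification.}
Drop \eqref{eq:mixture} for $P$. Suppose instead that a kernel
$\widetilde{P}$ obeys Definition \ref{def:linear} and Assumption
\ref{ass:anchor}, and that $\Vert\widetilde{P}-P\Vert_{1}\le\xi$, where
$\Vert\cdot\Vert_{1}$ is the largest $\ell_{1}$ norm of a row. Both
algorithms see $P$ only through $P_{1},\dots,P_{K}$. Our theorems thus
apply to the MDP with kernel
$\overline{P}\coloneqq\sum_{i}\lambda_{i}P_{i}$, whose Q-functions we mark
with a bar. Since
$\overline{P}-\widetilde{P}=\sum_{i}\lambda_{i}(P_{i}-\widetilde{P}_{i})$,
we have $\Vert\overline{P}-P\Vert_{1}\le2\xi$. For every policy $\pi$,
\[
\overline{Q}^{\pi}-Q^{\pi}
=\gamma\overline{P}\big(\overline{V}^{\pi}-V^{\pi}\big)
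+\gamma(\overline{P}-P)\big(V^{\pi}-H/2\big),
\]
and the last term has entries of size at most $\gamma\xi H$. Hence
$\norm{\overline{Q}^{\pi}-Q^{\pi}}\le\gamma\xi H^{2}$. Maximizing over
$\pi$ gives the same bound for $\norm{\overline{Q}^{\star}-Q^{\star}}$.
This adds $2\gamma\xi H^{2}$ to \eqref{eq:model-error} and
$\gamma\xi H^{2}$ to the bound on $\norm{Q_{T}-Q^{\star}}$. The bound for
$\pi_{T}$ again follows from \eqref{eq:gap}.

\paragraph{A single anchor.}
If $K=1$, all rows of $P$ coincide, and so do all rows of $\Ph$. Then
$V^{\star}(s)-Q^{\star}(s,a)$ and $\Vh^{\star}(s)-\Qh^{\star}(s,a)$ both
equal $\max_{a'}r(s,a')-r(s,a)$. The second of these is at most $\eopt$
at $a=\pih(s)$. By \eqref{eq:gap},
$Q^{\star}-Q^{\pih}=\gamma P(V^{\star}-V^{\pih})\le H\eopt$ for every
realization of the samples.

\paragraph{Very small discount factors.}
We show that $\gamma_{T}$ cannot always be replaced by $\gamma$ in the
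policy bound. Take one state, two actions, $K=1$, $\eps=1$ and
$\delta=1/2$. Fix $T$ large enough that \eqref{eq:T} and the condition of
\cite[Theorem 2]{WYF21} hold for all $\gamma\le1/2$. Use the constant
rate $\eta$ given by the lower bound in \eqref{eq:rates}. Then
$w\coloneqq(1-\eta)^{T}\ge c$ for some $c\in(0,1)$ independent of
$\gamma\le1/2$. Let $r=(0,c)$ and $Q_{0}=(1,0)$. The two actions receive
the same continuation term in \eqref{eq:update}, so the first entry of
$Q_{T}$ exceeds the second by $w-(1-w)c>0$. The greedy policy therefore
earns nothing and loses $cH$, which exceeds $2\gamma\eps H$ as soon as
$\gamma<c/2$.

\end{document}
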